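# Matroid Semi-Bandits in Time Independent of the Number of Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic semi-bandits whose actions are the bases of a matroid of rank $D$ on $K$ arms. The sublinear-time algorithm of Tzeng, Ohsaka and Ariu needs a dynamic data structure for the matroid. Its time per round grows with both $K$ and the horizon $T$, and its regret bound is optimal only asymptotically and up to a constant factor. We propose `SampledCUCB`, an anytime algorithm that, for every matroid, performs $O(D)$ elementary operations and membership tests in every round. For bounded rewards, it attains both the minimax regret $O(\sqrt{KDT})$ and the exact instance-optimal coefficient of $\log T$. If actions can be passed by reference, the work per round can be lowered to $O(B)$ for any $1\le B\le D$. The coefficient of $\log T$ then stays optimal, and the gap-free regret becomes $O(D\sqrt{KT/B})$, which we prove to be best possible. The main tool is a rule that samples the arms given to the greedy algorithm at rates adapted to its past decisions.

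## 1 Introduction

Choosing advertisements, spanning trees or task assignments from noisy feedback are all instances of matroid semi-bandits. There are $K$ arms with unknown reward distributions and a matroid of rank $D$ on them. In each round the learner plays a basis and may observe the rewards of the arms in it.

`CUCB` (Kveton et al., 2014a) and `KL-OSM` (Talebi and Proutiere, 2016) run the greedy algorithm on all $K$ arms in each round. Tzeng, Ohsaka and Ariu (2024) avoided this cost with `FasterCUCB`. It takes $O(D\,\mathrm{polylog}(T)\,\mathcal T_{\rm update})$ time per round, where $\mathcal T_{\rm update}$ is the update time of a dynamic maximum-weight basis structure. Such a structure must be supplied for each class of matroids, and $T$ must be known. The regret bound has a suboptimal leading constant and an additive term that is superpolynomial in the inverse gap.

In this work, we give `SampledCUCB` (Algorithm 2), which has none of these restrictions. Let $\mathcal T$ be the cost per arm of a greedy scan, which is at most the cost of a membership test. Theorem 5.2 and Proposition 5.3 establish the following.

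- **Time.** Every round takes $O(D\mathcal T)$ time in the worst case. This is $O(D)$ for uniform, partition and graphical matroids, and $O(D^3)$ for transversal matroids.
- **Regret.** The regret is $O(\sqrt{KDT})$ at all horizons. As $T\to\infty$, it matches the instance-dependent lower bound for bounded rewards, including the constant. Ties between means are allowed.
- **Trade-off.** For any integer $\Lambda\ge1$, the time per round can be cut to $O(\lceil D\mathcal T/\Lambda\rceil)$, and hence to $O(1)$. The coefficient of $\log T$ does not change. The gap-free bound grows by a factor $\sqrt\Lambda$, and on partition matroids this loss is unavoidable for all $\Lambda\le D$.

| Algorithm | Time per round | Coefficient of $\log T$ | Gap-free bound |
|---|---|---|---|
| `CUCB` | $O(K(\log K+\mathcal T))$ | suboptimal | $O(\sqrt{KDT\log T})$ |
| `KL-OSM`; `ECR-KL` (Nguyen and Dam, 2026) | $\Omega(K)$ | optimal for Bernoulli rewards | – |
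| `FTPL` (Chen and Honda, 2026) | $\Omega(K)$ | suboptimal | $O(\sqrt{KDT})$ |
| `FasterCUCB` | $O(D\,\mathrm{polylog}(T)\,\mathcal T_{\rm update})$ | suboptimal | – |
| `SampledCUCB`, $\Lambda=1$ | $O(D\mathcal T)$ | optimal for bounded rewards | $O(\sqrt{KDT})$ |
| `SampledCUCB`, $\Lambda=\lceil D\mathcal T\rceil$ | $O(1)$ | optimal for bounded rewards | $O(D\sqrt{\mathcal TKT})$ |

*Table 1: Proved guarantees for matroid semi-bandits.*

One could lower the time per round of `CUCB` by spreading each greedy call over $K/D$ rounds. It would then take about $(K/D)^2$ rounds just to try every arm. We instead run the greedy algorithm on a fixed basis, the *leader*, together with a random sample of about $D$ arms. An arm is sampled more often after it is accepted and less often after it is rejected. Whatever the weights are, this rule leaves out any given arm in only a small fraction of the steps in which it is needed. By submodularity, the resulting loss is a small fraction of the leader's own regret. Taking the next leader at random from the bases just played then gives a contracting recursion.

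Section 2 sets up the model and Section 3 discusses earlier work. Section 4 develops the sampling rule. Section 5 presents `SampledCUCB` and its analysis. Proofs of statements marked $(*)$ are in the appendices.

## 2 Preliminaries

We write $x_+=\max\{x,0\}$, $\log_+x=(\log x)_+$ and $v(A)=\sum_{k\in A}v_k$. Adding and removing an arm are denoted $A+k$ and $A-k$. Let $M=\lceil K/D\rceil$, so that $K\le MD\le2K$. The letter $C$ and the notation $O(\cdot)$ stand for absolute constants.

**Matroid.** We identify bases with subsets of $[K]$ and assume that every arm lies in some basis. The procedure $\mathrm{Greedy}(A,v)$ scans $A$ in nonincreasing order of $v$ and accepts each arm that is not spanned by its predecessors. If $A$ contains a basis, it returns a basis of maximum weight within $A$. For a basis $X$ and $k\notin X$, let $\mathrm{ex}(X,k)$ be the set of $l\in X$ for which $X+k-l$ is a basis. We use the submodularity of the rank function and three standard facts (Schrijver, 2003, Chapters 39–40).

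- **(M1)** If $X$ is a maximum-weight basis for $v$, then $\{k\in X:v_k\ge\theta\}$ spans $\{k:v_k\ge\theta\}$ for every $\theta$.
- **(M2)** For bases $X,X'$, there is a bijection $\pi:X\setminus X'\to X'\setminus X$ such that each $X-k+\pi(k)$ is a basis (Brualdi, 1969).
- **(M3)** The unique circuit in $X+k$ is $\mathrm{ex}(X,k)+k$. A subset of $X$ spans $k$ exactly when it contains $\mathrm{ex}(X,k)$.

**Matroid semi-bandits.** Arm $k$ has distribution $\nu_k$ on $[0,1]$ and mean $\mu_k$. Any known range $[a,b]$ reduces to this case by rescaling. Reward vectors are i.i.d. over rounds. Our upper bounds allow the arms to be dependent within a round. Fix an optimal basis $X^\star$ and let $r(X)=\mu(X^\star)-\mu(X)$. If $X(t)$ is played in round $t$, the regret is
$$R(T)=\mathbb E\sum_{t\le T}r(X(t)).$$

**Model of computation.** Arithmetic, comparisons, logarithms, square roots, rounding and uniform random draws take unit time. In each round the learner designates an array holding a basis. It may read any reward of that basis at unit cost, during that round only, and it gets no other feedback. With $\Omega(D)$ time per round, the learner can write out the action and read all its rewards, so this is the usual model. With less time, it must reuse an array written earlier, and the writing is charged. We assume that one basis is known at the start. Finding it takes one scan of the arms and is our only preprocessing.

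**Common classes of matroids.** Let $\mathcal T\ge1$ be a known number such that the greedy scan of a sorted list of $n\ge D$ arms can be computed in expected time $O(n\mathcal T)$. The cost of one membership test is always a valid choice. We can take $\mathcal T=1$ for uniform, partition and graphical matroids, and $\mathcal T=D^2$ for transversal matroids (Appendix A).

## 3 Related Works

**Efficient semi-bandits.** The closest work is Tzeng et al. (2024), whose per-round time is $O(D\,\mathrm{polylog}(K)\,\mathrm{polylog}(T))$ for uniform, partition and graphical matroids and $O(D\sqrt K\,\mathrm{polylog}(T))$ for transversal matroids. Kim et al. (2025) and Delage and Gaudel (2025) access the combinatorial structure in only $O(\log\log T)$ rounds. A revision of the latter paper also evaluates only two indices per round. Nguyen and Dam (2026) attain the optimal coefficient for Bernoulli rewards with finitely many membership tests in expectation. These papers control the total number of oracle calls. We bound the running time of every single round and do not try to minimize that total. For $D=1$, Sato and Ito (2025) implement `EXP3` in constant expected time per round.

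**Optimal regret.** Kveton et al. (2014b) proved the $\Omega(\sqrt{KDT})$ lower bound. Talebi and Proutiere (2016) identified the optimal coefficient for Bernoulli rewards, and from them we take the idea of exploring by single exchanges with a leader. Chen and Honda (2026) obtain $O(\sqrt{KDT})$ regret, even against an adversary, together with logarithmic stochastic regret. Their expected time per round is $O(K^2(\log K+\mathcal T))$.

Our index combines two known ingredients. One is the `MOSS` bonus (Audibert and Bubeck, 2009), which Ye et al. (2025) adapted to semi-bandits. The other is the dual form of $\mathrm{KL}_{\inf}$ (Honda and Takemura, 2010), used as a betting confidence bound (Waudby-Smith and Ramdas, 2024). Garivier et al. (2022) combined `MOSS` with $\mathrm{KL}_{\inf}$ to obtain both kinds of optimality for $D=1$.

**Dynamic and sampled bases.** With a rank oracle, an optimal basis of a general matroid can be maintained with $O(\log K)$ queries per update (de Vos and Grilnberger, 2025). Those queries may involve $\Theta(K)$ arms. Random sampling for matroid optimization was developed by Karger (1998) and applied to pure exploration by Chen et al. (2016). Our sampling rule borrows the reweighting idea of Clarkson (1995). In expectation it is an additive-increase, multiplicative-decrease rule (Chiu and Jain, 1989).

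## 4 Finding a Basis from Sampled Candidates

This section develops the subroutine that replaces the greedy call of `CUCB`. Rewards play no role in it.

### 4.1 Problem Setting and Technical Result

The subroutine is called in steps $s=1,2,\dots$. At step $s$ it receives a basis $L$ and access to weights $U^s\in\mathbb R^K$. Both may depend arbitrarily on the past. Each arm has a *period* $a_k\in[1,M]$, which starts at $M$ and is kept between calls.

> **Algorithm 1: $\text{Find-Base}(U,L)$**
>
> 1. Draw a set $S$ that contains each arm $k$ independently with probability $1/a_k$.
> 2. Compute $X=\mathrm{Greedy}(L\cup S,U)$.
> 3. For $k\in S\cap X$, set $a_k\leftarrow(a_k+1)/2$.
> 4. For $k\in S\setminus X$, set $a_k\leftarrow\min\{M,\frac{65}{64}a_k\}$.
> 5. Return $X$.

Let $S_s$ and $X_s$ be the sample and the output at step $s$. Throughout this section we fix a *window* of $n\ge64M$ steps, $s_0<s\le s_0+n$, during which $L$ does not change. Sums over $s$ range over the window. We write $\mathbb E_0$ for expectation given the past at the start of the window, including $L$.

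**Theorem 4.1.** *There are bases $\tilde X_s$ with the following properties.*

1. *$X^\star\cap X_s\subseteq\tilde X_s\subseteq X^\star\cup L$.*
2. *There is a bijection $\pi_s:X_s\setminus\tilde X_s\to\tilde X_s\setminus X_s$ with $U^s_k\ge U^s_{\pi_s(k)}$ for all $k$.*
3. *$\mathbb E_0\sum_sr(\tilde X_s)\le\frac n{16}\,r(L)$.*

*Moreover, $\mathbb E_0\sum_s|S_s|$ and the expected time spent drawing the samples are both $O(D(s_0+n))$.*

An exact greedy call would satisfy property 2 with $\tilde X_s=X^\star$. The theorem replaces $X^\star$ by a comparator whose regret is, on average, sixteen times smaller than that of the leader. The comparator appears only in the analysis.

### 4.2 Adjusting the Periods

Call arm $j$ *open* at step $s$ if it is not spanned by
$$\{k\in(L\cup S_s)\setminus\{j\}:U^s_k\ge U^s_j\}.$$
Call it *missed* if it is open and $j\notin S_s$. Whether $j$ is open does not depend on whether $j$ itself is sampled. This lets us use $a_j$ as a potential that pays for the misses of $j$.

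**Lemma 4.2 $(*)$.** *For every arm $j$, the number of steps of the window at which $j$ is missed has $\mathbb E_0$-expectation at most $n/16$.*

A second potential, $\sum_k\log(M/a_k)$, controls the sample sizes.

**Lemma 4.3 $(*)$.** *We have $\mathbb E_0\sum_s|S_s|\le48D(s_0+n)$. After a one-time setup of cost $O(K)$, the samples of the window can be drawn in time $O(Dn+\sum_s|S_s|)$.*

### 4.3 Replacing Missed Arms

Misses of different arms may be correlated. The next lemma bounds their cost by a linear function, so that only the marginal probabilities matter.

**Lemma 4.4 $(*)$.** *For every basis $L$ there are numbers $c_j\ge0$, $j\in X^\star$, with $\sum_jc_j=r(L)$ and the following property. For every $J\subseteq X^\star$, some basis $\tilde X$ satisfies*
$$X^\star\setminus J\subseteq\tilde X\subseteq L\cup(X^\star\setminus J),\qquad r(\tilde X)\le\sum_{j\in J}c_j.$$

### 4.4 Putting It All Together

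**Proof of Theorem 4.1.** Let $J_s$ be the set of arms of $X^\star\setminus L$ missed at step $s$. Let $\tilde X_s$ be the basis given by Lemma 4.4 for $J=J_s$. Since $J_s$ is disjoint from $L\cup S_s\supseteq X_s$, property 1 holds. The numbers $c_j$ are fixed at the start of the window, so Lemma 4.2 gives property 3.

For property 2, let $A=L\cup S_s\cup(X^\star\setminus J_s)$. An arm $j\in A\setminus(L\cup S_s)$ is not open, so it is spanned by arms of $L\cup S_s$ of weight at least $U_j^s$. Insert all such arms into the sorted list of $L\cup S_s$, behind the arms of equal weight. The greedy scan rejects each of them and still returns $X_s$. Hence $X_s$ has maximum weight within $A$.

Apply (M2) to $X_s$ and $\tilde X_s\subseteq A$. Each $X_s-k+\pi_s(k)$ is a basis within $A$, so $U^s_k\ge U^s_{\pi_s(k)}$. The last claim of the theorem is Lemma 4.3. ∎

## 5 Our Proposed Algorithm: `SampledCUCB`

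The algorithm runs in phases $i=1,2,\dots$, with parameters
$$n_i=32M\left\lceil\frac{2^i}i\right\rceil,\qquad h_i=\left\lfloor\frac{2^i}{Di^4}\right\rfloor,\qquad\beta_i(n)=\sqrt{\frac{2\log_+(2^i/n)}n},\qquad f_i=\log(K2^ii^4).$$
Put $t_i=in_i$. Then
$$n_i\ge64M,\qquad32M2^i\le t_i\le48M2^i,\qquad t_{i+1}\le3t_i,\qquad\sum_{i'\le i}n_{i'}=O(n_i).\tag{1}$$

Let $y_{k,1},y_{k,2},\dots$ be the rewards read from arm $k$, and let $N_k$ be their current number. Let $\hat\mu_{k,n}$ be the average of the first $n$ of them. By convention, $\hat\mu_{k,0}=1$ and $\beta_i(0)=0$.

Let $\Gamma_i$ be the set of multiples of $2^{-\lfloor\log_2i\rfloor}$ in $(0,1)$, so that $|\Gamma_i|\le i$. Define
$$G_{k,n}(q,\lambda)=\sum_{m\le n}\log\Big(1+\lambda\,\frac{q-y_{k,m}}{1-q}\Big).$$
Let $V_{k,i}(n)$ be the smallest $q\in\Gamma_i$ such that $G_{k,\min\{n,i^2\}}(q,\lambda)\ge f_i$ for some $\lambda\in\Gamma_i$. If there is no such $q$, let $V_{k,i}(n)=1$.

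Each arm stores a *cap* $V_k$, which is refreshed only occasionally. Writing $\lfloor x\rfloor_i=2^{-i}\lfloor2^ix\rfloor$, the index and the estimate of arm $k$ in phase $i$ are
$$U_k=\min\{V_k,\lfloor\hat\mu_{k,N_k}+\beta_i(N_k)\rfloor_i\},\qquad w_k=\min\{V_k,\lfloor\hat\mu_{k,N_k}\rfloor_i\}\le U_k.$$
They are computed on demand.

> **Algorithm 2: `SampledCUCB`**
>
> **Input:** an integer $\Lambda\ge1$ and a basis $L_1$.
>
> For $i=1,2,\dots$:
>
> 1. Reset all caps to $1$.
> 2. Repeat $n_i$ times: compute $X=\text{Find-Base}(U,L_i)$ and do one of the following.
>    - **Bulk step**, if $N_k\ge h_i$ for all $k\in X$. Play $X$ for $\Lambda i$ rounds. Read at most $\lceil D/\Lambda\rceil$ rewards per round, on a fixed schedule that gives each arm of $X$ exactly $i$ new samples.
>    - **Probe step**, otherwise. Pick $k\in X$ with $N_k<h_i$ and set $V_k\leftarrow V_{k,i}(N_k)$. Let $Y$ be the greedy basis of $L_i+k$, where $k$ has weight $U_k$ and wins ties, and every other arm $l$ has weight $w_l$. If $k\in Y$, *probe* $k$: play $Y$ for one round and read only the reward of $k$.
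> 3. Let $L_{i+1}$ be the basis played in a uniformly random bulk step of this phase.

All computation of phase $i$, apart from recording rewards, takes place in *waiting rounds*. In a waiting round the algorithm plays $L_i$, reads nothing, and executes the next $\lceil D\mathcal T/\Lambda\rceil$ instructions of its program.

### 5.1 Per-round Time Complexity

Recording a reward takes $O(1)$ time. By construction, every round therefore takes $O(\lceil D\mathcal T/\Lambda\rceil)$ time. What needs proof is that waiting rounds are not too numerous.

**Lemma 5.1.** *Phase $i$ has at most $n_i/(16i^3)$ probe steps, and hence at least $n_i/2$ bulk steps. Given the past at the start of the phase, its expected number of waiting rounds is $O(\Lambda t_i)$.*

**Proof.** Suppose a probe step picks $k$ and the refresh leaves $V_k$ unchanged. Since $k\in X$, it is not spanned by $\{l\in L_i-k:U_l>U_k\}$. This set contains $\{l\in L_i-k:w_l>U_k\}$, so $k\in Y$ and $N_k$ increases. Thus at most two probe steps of a phase pick $k$ with the same value of $N_k$. The number of probe steps is at most $2Kh_i\le2M2^i/i^4\le n_i/(16i^3)$.

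Caps are reset by time stamps, and one index costs $O(1)$ time. All weights are multiples of $2^{-i}$ in $[0,1]$, so binary radix sort costs $O(i)$ per arm. Sorting and scanning in step $s$ thus take expected time $O((i+\mathcal T)(D+|S_s|))$. Refreshing a cap costs $O(i^4)$, so all refreshes together cost $O(t_i)$. The initial setup costs $O(K)=O(Dt_1)$.

By Theorem 4.1 and (1), the expected work in the phase is $O(D\mathcal Tt_i)$. It comes in at most $n_i+1$ uninterrupted stretches. Dividing by $\lceil D\mathcal T/\Lambda\rceil$ and rounding up in each stretch proves the claim. ∎

### 5.2 Regret Upper Bound

**Notation.** Let $\tau_k$ be the largest $\theta$ such that $\{j:\mu_j\ge\theta\}$ spans $k$, and let $\Delta_k=\tau_k-\mu_k$. By (M1) and (M3), every optimal basis $X$ satisfies
$$\tau_k=\mu_k\quad(k\in X),\qquad\tau_k=\min_{l\in\mathrm{ex}(X,k)}\mu_l\quad(k\notin X).\tag{2}$$
In particular, each $\tau_k$ is the mean of an arm of $X^\star$. Applying (M2) to $X^\star$ and an arbitrary basis $X$, and then (2), gives
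$$r(X)\ge\sum_{k\in X}\Delta_k.\tag{3}$$

Let $\mathcal N$ be the set of $k\notin X^\star$ with $\mu_k<\max_{j\in X^\star}\mu_j$. If $\mathcal N$ is empty, all bases are optimal, so we assume it is not. For $k\in\mathcal N$, define
$$\bar\Delta_k=\min\{\mu_j-\mu_k:j\in X^\star,\ \mu_j>\mu_k\},\qquad\delta_k=\max\{\Delta_k,\bar\Delta_k\},\qquad\delta_{\min}=\min_{k\in\mathcal N}\delta_k.$$
Here $\bar\Delta_k$ is the gap used by Tzeng et al. (2024), and $\delta_k=\Delta_k$ whenever $\Delta_k>0$.

Let $\mathrm{KL}_{\inf}(\nu,\tau)$ be the infimum of $\mathrm{KL}(\nu,\nu')$ over distributions $\nu'$ on $[0,1]$ with mean greater than $\tau$, where $\inf\emptyset=\infty$. Set
$$c^\star=\sum_{k:\Delta_k>0}\frac{\Delta_k}{\mathrm{KL}_{\inf}(\nu_k,\tau_k)}.$$

**Theorem 5.2.** *For every matroid and every integer $\Lambda\ge1$, each round of `SampledCUCB` takes $O(\lceil D\mathcal T/\Lambda\rceil)$ time in the worst case. For all rewards in $[0,1]$ and all $T\ge2$,*

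$$R(T)\le C\sqrt{\Lambda KDT},\tag{i}$$

$$R(T)\le C\sum_{k\in\mathcal N}\frac{\log T+\Lambda\log\min\{T,2D/\delta_k\}}{\delta_k}+\frac{C\Lambda K}{\delta_{\min}}.\tag{ii}$$

*Furthermore,*

$$\limsup_{T\to\infty}\frac{R(T)}{\log T}\le c^\star.\tag{iii}$$

For $\Lambda=1$, bound (ii) reads $O(\sum_k\log T/\delta_k+K/\delta_{\min})$. The additive term in the bound for `FasterCUCB` is at least $D\exp((\min_k\bar\Delta_k)^{-1/m})$, where $m$ governs the power of $\log T$ in its running time. Its coefficient of $\log T$ is $\sum_k12/\bar\Delta_k$. Pinsker's inequality gives $c^\star\le\sum_k1/(2\bar\Delta_k)$, so (iii) is smaller by a factor of at least $24$.

Neither (i) nor (iii) can be improved.

**Proposition 5.3 $(*)$.**

1. *Let $1\le B\le D\le K/2$. There is a partition matroid on which, for every $T$, every algorithm that reads at most $B$ rewards per round has*
$$R(T)\ge\tfrac1{100}\min\{DT,\ D\sqrt{KT/B}\}$$
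*for some independent Bernoulli arms.*
2. *Fix any matroid. Suppose an algorithm has regret $o(T^\alpha)$ for all $\alpha>0$ on every instance with independent arms on $[0,1]$. Then $\liminf_TR(T)/\log T\ge c^\star$ on every such instance.*

Taking $\Lambda=\lceil D/B\rceil$ in (i), and using $R(T)\le DT$, matches part 1 up to a constant. In particular, regret $O(\sqrt{KDT})$ requires $\Omega(D)$ time per round even when actions are passed by reference.

**Useful lemmas.** The algorithm decides which rewards to read before each round starts. Hence the samples $(y_{k,n})_n$ of each arm are i.i.d. with law $\nu_k$. If only finitely many are read, we extend the sequence with independent draws. Define $W_k(0)=1$ and, for $n\ge1$,
$$W_k(n)=\sup_{n'\ge n}|\hat\mu_{k,n'}-\mu_k|,\qquad Q_{k,i}=\sup_{n'\ge1}\big(\mu_k-\hat\mu_{k,n'}-\beta_i(n')\big)_+.$$
Let $F_i$ be the event that $V_{k,i}(n)<\mu_k$ for some $k$ and $n$. Let $N_{k,i}$ be the value of $N_k$ at the start of phase $i$.

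Fix a parameter $\epsilon\in[0,1]$, used only in the analysis. Put $\eta=\max\{\epsilon,\delta_{\min}\}/64$. Put $\epsilon_k=\max\{\epsilon,\delta_k\}/32$ for $k\in\mathcal N$, and $\epsilon_k=\infty$ for all other arms. Note that $2\eta\le\epsilon_k$. We measure estimation errors by
$$Z_i=D\mathbb 1\{F_i\}+D(2^{-i}-\eta)_++\sum_{j\in X^\star}(Q_{j,i}-\eta)_++\sum_{l\in L_i}(W_l(N_{l,i})-\eta)_+$$
and by the *excess* $\xi_{k,s}=(U_k-\mu_k-\epsilon_k)_+$, where $U_k$ is evaluated just before the action of step $s$ is played.

**Lemma 5.4 $(*)$.** *Let $s$ be a step of phase $i$, and let $\tilde X_s$ be given by Theorem 4.1 with the phase as the window. If $s$ is a bulk step, then*
$$r(X_s)\le\tfrac{16}7r(\tilde X_s)+3\Big(D\epsilon+Z_i+\sum_{k\in X_s}\xi_{k,s}\Big).$$
*If step $s$ probes $k$ by playing $Y$, then $r(Y)\le4(r(L_i)+\epsilon+Z_i+\xi_{k,s})$.*

**Lemma 5.5 $(*)$.** *We have $\sum_{i\ge1}t_i\,\mathbb EZ_i\le CK/\eta$.*

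**Lemma 5.6 $(*)$.** *There is an absolute constant $c$ for which the following holds. For $k\in\mathcal N$ and $I\ge1$, let*
$$H_k(I)=\frac{1+\log_+(2^I\epsilon_k^2)}{\epsilon_k},\qquad I_k=\min\{I,\lceil c\log(2D/\epsilon_k)\rceil\}.$$
*Then, with $s$ ranging over the steps of phase $i$,*
$$\mathbb E\sum_{i\le I}\ \sum_{s\text{ probes }k}\xi_{k,s}\le CH_k(I),\qquad\mathbb E\sum_{i\le I}\ \sum_{s\text{ bulk},\,k\in X_s}i\,\xi_{k,s}\le C(H_k(I_k)+I_k).$$

**Lemma 5.7 $(*)$.** *If $\sum_it_i\,\mathbb Er(L_i)<\infty$, then the probes of phases $1,\dots,I$ have expected regret at most $(c^\star+o(1))\,I\log2$ as $I\to\infty$.*

### 5.3 Proof of Theorem 5.2

The time bound was shown in Section 5.1. Let $I=\max\{1,\lceil\log_2(T/(\Lambda M))\rceil\}$, so that $I\le\log_2(2T)$. By Lemma 5.1 and (1), phase $I$ alone lasts at least $\Lambda t_I/2\ge T$ rounds. It suffices to bound the regret of phases $1,\dots,I$.

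With sums over the bulk steps of phase $i$, define
$$g_i=\mathbb Er(L_i),\qquad A_i=\mathbb E\sum_si\,r(X_s),\qquad\Xi_i=\mathbb E\sum_s\sum_{k\in X_s}i\,\xi_{k,s}.$$
Lemma 5.4 and property 3 of Theorem 4.1 give
$$A_i\le\tfrac17t_ig_i+3\big(t_iD\epsilon+t_i\mathbb EZ_i+\Xi_i\big).$$
The next leader is uniform over at least $n_i/2$ bulk steps, so $g_{i+1}\le2A_i/t_i$. By (1), this implies $t_{i+1}g_{i+1}\le6A_i$. Also, $t_1g_1\le64MD\le128K$. Summing over $i\le I$ and moving $\frac67\sum_iA_i$ to the left, we obtain
$$\sum_{i\le I}A_i\le128K+21\sum_{i\le I}\big(t_iD\epsilon+t_i\mathbb EZ_i+\Xi_i\big).$$
Together with Lemmas 5.5 and 5.6, this yields
$$\sum_{i\le I}(A_i+t_ig_i)\le C\Psi,\qquad\text{where }\ \Psi=\frac K\eta+K2^I\epsilon+\sum_{k\in\mathcal N}\big(H_k(I_k)+I_k\big).\tag{4}$$

In phase $i$, the bulk steps have expected regret $\Lambda A_i$. The waiting rounds have expected regret $O(\Lambda t_ig_i)$, because Lemma 5.1 holds conditionally on $L_i$. By Lemma 5.4, the probes have expected regret at most $4t_i(g_i+\epsilon+\mathbb EZ_i)$ plus four times their expected total excess. Hence
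$$R(T)\le C\Lambda\Psi+C\sum_{k\in\mathcal N}H_k(I).\tag{5}$$

*Bound (i).* If $T\le\Lambda M$, then $R(T)\le DT\le\sqrt{2\Lambda KDT}$. Otherwise $2^I\le2DT/(\Lambda K)$, and we choose $\epsilon=2^{-I/2}$. With $u=2^{I/2}\epsilon_k\ge1/32$, we have
$$H_k(I_k)\le H_k(I)=2^{I/2}\,\frac{1+\log_+u^2}u\le32\cdot2^{I/2}.$$
Both $1/\eta$ and $I_k$ are also $O(2^{I/2})$. Thus (5) gives $R(T)=O(\Lambda K2^{I/2})=O(\sqrt{\Lambda KDT})$.

*Bound (ii).* Choose $\epsilon=0$. Then $\eta=\delta_{\min}/64$ and $H_k(I')\le64I'/\delta_k$ for all $I'\ge1$. Moreover, $I=O(\log T)$ and $I_k=O(\log\min\{T,2D/\delta_k\})$. Substituting into (5) gives (ii).

*Bound (iii).* With $\epsilon=0$, the quantity $\Psi$ stays bounded as $I\to\infty$. By (4), bulk steps and waiting rounds have finite expected regret over the entire infinite run, and $\sum_it_ig_i<\infty$. Lemma 5.7 and $I\log2\le\log(2T)$ complete the proof. ∎

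## 6 Conclusion

For every matroid, $O(D)$ operations and membership tests per round suffice for regret that is both minimax optimal and asymptotically instance optimal. Smaller budgets preserve the second property and weaken the first at the optimal rate. We have not optimized the numerical constants, and the algorithm stores the rewards it reads. It would be interesting to obtain the same guarantees with $O(K)$ memory, or with a bounded total number of membership tests.

## Appendix A. Greedy Scans for Different Matroids

- **Uniform and partition matroids.** One counter, or one counter per part, decides each test in $O(1)$ time. Resetting the counters costs $O(D)$.
- **Graphical matroids.** The graph has at most $2D$ non-isolated vertices. The scan returns the minimum spanning forest when each edge is weighted by its position in the list. The algorithm of Karger et al. (1995) finds this forest in expected time $O(n+D)$.
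- **Transversal matroids.** Keep a matching of the accepted arms and search for an augmenting path from each new arm. The search visits at most $D+1$ arms and stops at the first unmatched neighbor. It therefore reads at most $D+1$ entries of each adjacency list and takes $O(D^2)$ time.

## Appendix B. Omitted Proofs in Section 4

**Proof of Lemma 4.2.** Condition on the past before step $s$ and on $S_s\setminus\{j\}$. This determines whether $j$ is open, and $j$ is still sampled with probability $1/a_j$.

Suppose $j$ is open. If it is sampled, the greedy scan accepts it, since all its predecessors have weight at least $U_j^s$. The expected change of $a_j$ is therefore
$$-\frac1{a_j}\cdot\frac{a_j-1}2=-\frac12\Big(1-\frac1{a_j}\Big),$$
which is minus half the conditional probability of a miss. If $j$ is not open, it cannot be missed, and the expected change is at most $\frac1{a_j}\cdot\frac{a_j}{64}=\frac1{64}$.

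Over the window, $a_j$ changes by at least $-M$. The expected number $m$ of misses thus satisfies $-M\le n/64-m/2$. Hence $m\le2M+n/32\le n/16$. ∎

**Proof of Lemma 4.3.** Call an appearance $k\in S_s$ a *win* if $k\in X_s$. Otherwise call it a *full loss* if $a_k\le64M/65$, and a *capped loss* if $a_k>64M/65$. Each step has at most $D$ wins. Its conditional expected number of capped losses is at most $65K/(64M)\le2D$.

The potential $\sum_k\log(M/a_k)$ starts at $0$ and is never negative. A win raises it by at most $\log2$. A full loss lowers it by $\log(65/64)$, and a capped loss does not raise it. Since $\log2/\log(65/64)<45$, the first $s_0+n$ steps contain at most $45D(s_0+n)$ full losses on every run. Adding the three counts proves the first claim.

To draw the samples, keep a circular array of $M+1$ lists of future events. At setup, and after each update of $a_k$, draw a geometric waiting time with success probability $1/a_k$. This takes $O(1)$ time by inversion. If the waiting time is at most $M$, schedule the next appearance of $k$ accordingly. Otherwise schedule a *reminder* $M$ steps ahead, at which a fresh waiting time is drawn.

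The period $a_k$ changes only when $k$ appears. By memorylessness, the samples therefore have the law specified in Algorithm 1. Reminders for one arm are at least $M$ steps apart, so the window contains at most $K\lceil n/M\rceil\le2Dn$ of them. Each event costs $O(1)$ time. ∎

**Proof of Lemma 4.4.** By the greedy algorithm, the largest $\mu$-weight of an independent subset of $A$ is
$$\mathrm{val}(A)=\int_0^1\mathrm{rank}\{k\in A:\mu_k>\theta\}\,d\theta.$$
This function is monotone and submodular. Write $X^\star=\{j_1,\dots,j_D\}$ and set
$$c_{j_d}=\mathrm{val}(L\cup\{j_1,\dots,j_d\})-\mathrm{val}(L\cup\{j_1,\dots,j_{d-1}\}).$$
These numbers are nonnegative and sum to $\mu(X^\star)-\mu(L)=r(L)$.

Add the arms of $X^\star\setminus J$ to $L$ in the same order. By submodularity, adding $j$ gains at least $c_j$. Therefore
$$\mathrm{val}(L\cup(X^\star\setminus J))\ge\mu(L)+\sum_{j\in X^\star\setminus J}c_j=\mu(X^\star)-\sum_{j\in J}c_j.$$

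Let $\tilde X=\mathrm{Greedy}(L\cup(X^\star\setminus J),\mu)$, with ties broken in favor of $X^\star$. Its weight is the left-hand side above. Each predecessor of an arm $j\in X^\star\setminus J$ either lies in $X^\star-j$ or has mean greater than $\mu_j$. By (M1), it is spanned by $X^\star-j$ in both cases. Hence $j$ is accepted. ∎

## Appendix C. Proofs Related to Regret Analysis

### C.1 The Regret of One Step

**Lemma C.1.** *Let $k\notin X^\star$, $l\in[K]$, and let $u\ge v$ be real numbers. Then*
$$\mu_l-\mu_k\le\epsilon+\Delta_l+\Delta_k/8+2(u-\mu_k-\epsilon_k)_++2(\mu_l-v-2\eta)_+.$$

**Proof.** Let $x=\mu_l-\mu_k$. We may assume $x>\max\{\epsilon,\Delta_l,\Delta_k/8\}$. The number $\tau_l\ge\mu_l>\mu_k$ is the mean of an arm of $X^\star$. So $k\in\mathcal N$ and $\bar\Delta_k\le\tau_l-\mu_k=x+\Delta_l\le2x$. It follows that $\max\{\epsilon,\delta_k\}\le8x$, and hence $2\eta\le\epsilon_k\le x/4$. Since $u\ge v$,
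$$x/2\le x-\epsilon_k-2\eta\le(u-\mu_k-\epsilon_k)+(\mu_l-v-2\eta).\qquad∎$$

**Proof of Lemma 5.4.** On $F_i$ we have $Z_i\ge D$, and both claims are trivial. Off $F_i$, every cap satisfies $V_k\ge\mu_k$ throughout the phase. The definitions then give
$$\mu_j-U_j\le Q_{j,i}+2^{-i},\qquad\mu_l-U_l\le|\mu_l-w_l|\le W_l(N_{l,i})+2^{-i}\tag{6}$$
for all arms $j$ and $l$.

*Bulk step.* We have
$$r(X_s)=r(\tilde X_s)+\sum_{k\in X_s\setminus\tilde X_s}(\mu_{\pi_s(k)}-\mu_k).$$
By property 1 of Theorem 4.1, each $k$ in the sum lies outside $X^\star$. By property 2, Lemma C.1 applies with $l=\pi_s(k)$, $u=U_k$ and $v=U_l$.

The arms $l$ are at most $D$ distinct elements of $\tilde X_s\subseteq X^\star\cup L_i$. So (6) gives $\sum_l(\mu_l-U_l-2\eta)_+\le Z_i$. By (3), $\sum_l\Delta_l\le r(\tilde X_s)$ and $\sum_k\Delta_k\le r(X_s)$. Hence
$$r(X_s)\le2r(\tilde X_s)+D\epsilon+\tfrac18r(X_s)+2\sum_{k\in X_s}\xi_{k,s}+2Z_i,$$
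and rearranging proves the first claim.

*Probe.* If $k\in L_i$, then $Y=L_i$ and there is nothing to prove. Otherwise, by (M3), $Y=L_i+k-l$, where $l$ minimizes $w$ over $\mathrm{ex}(L_i,k)$ and $U_k\ge w_l$. Thus $r(Y)=r(L_i)+\mu_l-\mu_k$.

If $k\notin X^\star$, apply Lemma C.1 with $u=U_k$ and $v=w_l$. With (3) and (6), this gives
$$r(Y)\le2r(L_i)+\epsilon+\tfrac18r(Y)+2\xi_{k,s}+2Z_i.$$

If $k\in X^\star$, then $k$ is spanned by $\mathrm{ex}(L_i,k)$ but not by $X^\star-k$. So some $l'\in\mathrm{ex}(L_i,k)$ is not spanned by $X^\star-k$. Then $l'\notin X^\star$ and $X^\star-k+l'$ is a basis, which forces $\mu_{l'}\le\mu_k$. Apply Lemma C.1 with $l'$ in place of $k$, $u=w_{l'}$ and $v=w_l$. With (3), (6) and $\epsilon_{l'}\ge2\eta$, we get
$$r(Y)\le r(L_i)+\mu_l-\mu_{l'}\le\tfrac{17}8r(L_i)+\epsilon+4Z_i.$$
Both cases imply the second claim. ∎

### C.2 Summing the Estimation Errors

We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $x>0$ with probability at most $1/x$. By Hoeffding's lemma, it applies to $\exp(\pm4z\sum_{m\le n}(y_{k,m}-\mu_k)-2nz^2)$. For either sign and $z>0$, this gives
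$$\mathbb P\big[\exists n'\ge n:\ \pm(\hat\mu_{k,n'}-\mu_k)>z\big]\le e^{-2nz^2}.\tag{7}$$

**Lemma C.2.** *For every arm $k$, every $z>0$ and every $I\ge1$:*

- (a) $\sum_{n\ge1}\mathbb E(W_k(n)-z)_+\le1/z$.
- (b) $\sum_{i\ge1}2^i\,\mathbb E(Q_{k,i}-z)_+\le4/z$.
- (c) $\sum_{n\ge1}(\beta_I(n)-z)_+\le12(1+\log_+(2^Iz^2))/z$.

**Proof.** (a) By (7), $\sum_n\mathbb P[W_k(n)>x]\le2/(e^{2x^2}-1)\le x^{-2}$. Integrate over $x>z$.

(b) Cover the positive integers by the ranges $[2^{a-1},2^a]$ for $1\le a<i$ and $[2^{i-1},\infty)$ for $a=i$. On range $a$ we have $\beta_i(n)\ge\beta_i(2^a)$, and $2^a\beta_i(2^a)^2=(i-a)\log4$. By (7),
$$\mathbb P[Q_{k,i}>x]\le\sum_{a=1}^i4^{-(i-a)}e^{-2^ax^2}.$$
Consequently,
$$\sum_i2^i\,\mathbb P[Q_{k,i}>x]\le2\sum_{a\ge1}2^ae^{-2^ax^2}\le4\int_0^\infty e^{-vx^2}dv=\frac4{x^2}.$$
Integrate over $x>z$.

(c) Let $b=1+\log_+(2^Iz^2)$ and $\bar n=2b/z^2$. For $n\ge\bar n$, we have $\log_+(2^I/n)\le b$ and so $\beta_I(n)\le z$. For $n<\bar n$,
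$$\log_+(2^I/n)\le b+\log(\bar n/n)\le2b\sqrt{\bar n/n}.$$
Hence $\beta_I(n)\le2\sqrt b\,\bar n^{1/4}n^{-3/4}$. Summing over $n<\bar n$ gives at most $8\sqrt{b\bar n}\le12b/z$. ∎

**Proof of Lemma 5.5.** We treat the four terms of $Z_i$ in order, using $t_iD\le96K2^i$.

For $q\le\mu_k$, the process $\exp G_{k,n}(q,\lambda)$ is a nonnegative supermartingale. Ville's inequality and a union bound over $(k,q,\lambda)$ give
$$\mathbb P[F_i]\le Ki^2e^{-f_i}=2^{-i}i^{-2}.\tag{8}$$
So the first term contributes $O(K)$. The second contributes at most $96K\log_2(1/\eta)$. The third contributes $O(K/\eta)$ by Lemma C.2(b).

For the fourth term, write $\omega_l(n)=(W_l(n)-\eta)_+$, which is nonincreasing in $n$. Phase 1 contributes at most $t_1D\le128K$. Now condition on the past just before $L_{i+1}$ is drawn. Whichever leader is drawn, the later samples of a fixed arm $l$ are i.i.d. with law $\nu_l$. So the conditional mean of $\omega_l(N_{l,i+1})$ does not depend on the draw. Since $t_{i+1}\cdot2/n_i\le6i$, we get
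$$t_{i+1}\,\mathbb E\sum_{l\in L_{i+1}}\omega_l(N_{l,i+1})\le6\,\mathbb E\sum_{s\text{ bulk in phase }i}\ \sum_{l\in X_s}i\,\omega_l(N_{l,i+1}).$$
Step $s$ reads $i$ samples of arm $l$, whose positions $n$ are all at most $N_{l,i+1}$. Thus $i\,\omega_l(N_{l,i+1})$ is at most the sum of $\omega_l(n)$ over these positions. Each position occurs once in the whole run. By Lemma C.2(a), the total over all phases is at most $6\sum_l\sum_{n\ge1}\mathbb E\omega_l(n)\le6K/\eta$. ∎

**Proof of Lemma 5.6.** Let $\phi_I(0)=1$ and, for $n\ge1$,
$$\phi_I(n)=\min\{1,(W_k(n)+\beta_I(n)-\epsilon_k)_+\}.$$
This function is nonincreasing in $n$, and $\xi_{k,s}\le\phi_I(N_k)$ in all phases up to $I$. Parts (a) and (c) of Lemma C.2, with $z=\epsilon_k/2$, give
$$\mathbb E\sum_{n\ge0}\phi_I(n)\le27H_k(I).$$
Distinct probes of $k$ have distinct values of $N_k$, so the first claim follows.

For the second claim, consider first a bulk step with $k\in X_s$ in a phase $i\le I_k$. Let $N$ be the value of $N_k$ before the step, and let $\phi=\phi_{I_k}$. Then
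$$i\,\xi_{k,s}\le i\,\phi(N)\le\sum_{n=N+1}^{N+i}\phi(n)+I_k\big(\phi(N)-\phi(N+i)\big).$$
The intervals $(N,N+i]$ of different steps are disjoint. These steps therefore contribute at most $27H_k(I_k)+I_k$ in expectation.

Now let $i>\lceil c\log(2D/\epsilon_k)\rceil$. For a large enough absolute constant $c$, this implies $h_i\ge8i/\epsilon_k^2$. A bulk step has $N\ge h_i$, so $N\ge i$ and $\beta_i(N)\le\sqrt{2i/N}\le\epsilon_k/2$. Since $\lceil n/2\rceil\le N$ for $n\le N+i$,
$$i\,\xi_{k,s}\le i\,(W_k(N)-\epsilon_k/2)_+\le\sum_{n=N+1}^{N+i}\big(W_k(\lceil n/2\rceil)-\epsilon_k/2\big)_+.$$
By Lemma C.2(a), these steps contribute at most $4/\epsilon_k\le4H_k(I_k)$ in expectation. ∎

### C.3 The Exact Coefficient

**Proof of Lemma 5.7.** For an arm $k$ with $\Delta_k>0$, let
$$\ell_k(q,\lambda)=\mathbb E_{y\sim\nu_k}\log\Big(1+\lambda\,\frac{q-y}{1-q}\Big).$$
We claim that the supremum of $\ell_k$ over dyadic rationals $q\in(\mu_k,\tau_k)$ and $\lambda\in(0,1)$ is at least $\mathrm{KL}_{\inf}(\nu_k,\tau_k)$, which is positive.

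If $\tau_k<1$, the duality formula of Honda and Takemura (2010), also given in Garivier et al. (2022), states that
$$\mathrm{KL}_{\inf}(\nu_k,\tau_k)=\max_{\lambda\in[0,1]}\ell_k(\tau_k,\lambda).$$
The claim follows because $\ell_k$ is continuous on $(0,1)\times[0,1)$ and, by concavity, $\ell_k(\tau_k,\lambda)\ge\lambda\,\ell_k(\tau_k,1)$. If $\tau_k=1$, then $\nu_k$ puts mass below $1$, and $\ell_k(q,1/2)\to\infty$ as $q\uparrow1$ by monotone convergence.

For each such arm, fix dyadic $q_k\in(\mu_k,\tau_k)$ and $\lambda_k\in(0,1)$, and a number $d_k$ with $0<d_k<\ell_k(q_k,\lambda_k)$. Let $m_k$ be the last $n$ with $G_{k,n}(q_k,\lambda_k)<d_kn$, or $0$ if there is none. The increments of $G_{k,n}(q_k,\lambda_k)$ are bounded and i.i.d. By Hoeffding's inequality, $\mathbb P[m_k\ge n]$ decays exponentially in $n$.

Choose $\rho>0$ smaller than every $\tau_k-q_k$ and smaller than half of every positive difference between two means. Choose $i_0\ge2$ such that all $i\ge i_0$ satisfy $2^{-i}\le\rho/2$, and also $q_k,\lambda_k\in\Gamma_i$ and $d_ki^2\ge f_i$ whenever $\Delta_k>0$. Call a phase $i\ge i_0$ *clean* if all of the following hold:

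- $L_i$ is optimal;
- $F_i$ does not occur;
- $W_l(h_{i-1})\le\rho/2$ for all arms $l$;
- $m_k<i^2$ for all $k$ with $\Delta_k>0$.

For each condition, the failure probability multiplied by $n_i$ is summable over $i$. This follows, respectively, from the hypothesis of the lemma and Markov's inequality, from (8), from (7), and from the tail bound on $m_k$. So the probes outside clean phases have finite total expected regret.

Consider a clean phase. Each $l\in L_i$ was played in a bulk step of phase $i-1$, so $N_{l,i}\ge h_{i-1}$. By (6), $|w_l-\mu_l|\le\rho$. A probe of $k\in L_i$ has no regret. A probe of $k\notin L_i$ removes an arm $l$ that minimizes $w$ over $\mathrm{ex}(L_i,k)$. By (2), $\tau_k\le\mu_l\le\tau_k+2\rho$, and so $\mu_l=\tau_k$ by the choice of $\rho$. The regret of this probe is exactly $\Delta_k$.

Suppose $\Delta_k>0$. The cap of $k$ has just been refreshed, so
$$V_{k,i}(N_k)\ge U_k\ge w_l\ge\tau_k-\rho>q_k.$$
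Hence $G_{k,\min\{N_k,i^2\}}(q_k,\lambda_k)<f_i$. Since $m_k<i^2$, we have $G_{k,i^2}(q_k,\lambda_k)\ge d_ki^2\ge f_i$, which forces $N_k<i^2$. It follows that $N_k\le m_k$ or $N_k<f_i/d_k$.

Each probe of $k$ increases $N_k$. The clean phases up to $I$ therefore contain at most $1+m_k+f_I/d_k$ probes of $k$. Now $\mathbb Em_k<\infty$ and $f_I/(I\log2)\to1$. So the expected regret of all probes, divided by $I\log2$, has limit superior at most $\sum_{k:\Delta_k>0}\Delta_k/d_k$. Letting each $d_k$ approach $\mathrm{KL}_{\inf}(\nu_k,\tau_k)$ finishes the proof. ∎

## Appendix D. Proof of Proposition 5.3

**Part 1.** We adapt the argument of Auer et al. (2002) to a reading budget shared by $D$ bandit problems. Let $m=\lfloor K/D\rfloor\ge2$. Split the arms into $D$ parts of size at least $m$, and let a basis take one arm from each part. Mark $m$ arms in each part.

Independently for each part $d$, let $\sigma_d=0$ with probability $1/2$, and otherwise let $\sigma_d$ be a uniformly random marked arm of that part. The arms so chosen are Bernoulli with mean $1/2+\gamma$, and all others are Bernoulli with mean $1/2$, where
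$$\gamma=\tfrac18\min\{1,\sqrt{mD/(BT)}\}.$$

Let $T_k$ count the plays of arm $k$ in the first $T$ rounds, and let $N_k$ count the reads. Write $\mathbb E_{d,k}$ for expectation given $\sigma_d=k$. Since $\mathbb P[\sigma_d=0]=1/2$, we have $\mathbb E_{d,0}N_k\le2\,\mathbb EN_k$. Summing over all parts $d$ and their marked arms $k$ gives
$$\sum_{d,k}\mathbb E_{d,0}N_k\le2BT.$$

Consider the joint law of the learner's history and $(\sigma_{d'})_{d'\ne d}$. By the chain rule, the divergence from this law given $\sigma_d=0$ to this law given $\sigma_d=k$ equals
$$-\tfrac12\log(1-4\gamma^2)\,\mathbb E_{d,0}N_k\le4\gamma^2\,\mathbb E_{d,0}N_k.$$
Pinsker's and Jensen's inequalities yield
$$\frac1{mD}\sum_{d,k}\frac{\mathbb E_{d,k}T_k}T\le\frac1m+\sqrt{2\gamma^2\cdot\frac{2BT}{mD}}\le\frac34.$$
The regret averaged over $\sigma$ is therefore
$$\frac\gamma{2m}\sum_{d,k}(T-\mathbb E_{d,k}T_k)\ge\frac{\gamma DT}8.$$
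Since $mD\ge K/2$ and $64\sqrt2<100$, some value of $\sigma$ gives the stated bound.

**Part 2.** This is the change of measure of Burnetas and Katehakis (1996), which Talebi and Proutiere (2016) carried out for matroids with Bernoulli rewards. By (3), $R(T)\ge\sum_k\Delta_k\,\mathbb ET_k$. Arms with $\tau_k=1$ contribute nothing to $c^\star$.

Fix $k$ with $\mu_k<\tau_k<1$, and replace $\nu_k$ by any $\nu'_k$ with mean $\mu'>\tau_k$. By the definition of $\tau_k$, the other arms with mean at least $\mu'$ do not span $k$. By (M1), $k$ then belongs to every optimal basis of the new instance.

Let $p$ and $p'$ be the expectations of $T_k/T$ in the original and the new instance. The hypothesis gives $p\to0$ and $1-p'=o(T^{\alpha-1})$ for every $\alpha>0$. By the chain rule and the data-processing inequality,
$$\mathbb ET_k\cdot\mathrm{KL}(\nu_k,\nu_k')\ge(1-p)\log\frac1{1-p'}-\log2\ge(1-o(1))\log T.$$
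Take the infimum over $\nu_k'$, multiply by $\Delta_k$, and sum over $k$. ∎
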